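\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Beyond the Frozen Slice: Progressive Sharpening and Loss Spikes\\ of AdamW on Deep Homogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before a loss spike, the quadratic core of a confident cross-entropy landscape is observed to contract toward the size of an Adam update. Tang, Chen and Liu asked what drives this contraction and how the margins evolve meanwhile. We give an answer for networks that are homogeneous of degree $h>2$, trained by full-batch AdamW with $0<\beta_1^2<\beta_2$ and without stabilizer or bias correction. Near a smooth, nondegenerate max-margin state, and in the limit of small weight decay $\lambda$, the ratio of preconditioned sharpness to its stability threshold grows as $S_*(1+h\eta\lambda t)$ until it crosses one. Here $S_*$ is an explicit function of $(\beta_1,\beta_2)$ times a number that measures cancellation among per-example gradients. Without weight decay, such a state can be approached below the threshold if $S_*<1$ and cannot if $S_*>1$. We also prove that the instability ends in a macroscopic spike when the loss is dominated by two oppositely labeled inputs at distance of order $\eps\to0$, and $1-\beta_2$ and $\eta\lambda$ scale as $\eps^2$. From all but an exponentially small fraction of an open set of states, the deterministic run then passes from confident classification to misclassification in a bounded number of steps.
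\end{abstract}

\section{Introduction}

Networks trained with Adam on cross-entropy often alternate between long quiet descents and sudden spikes \citep{thilak}. The usual diagnostic is the preconditioned sharpness, which has a threshold beyond which the frozen quadratic model is unstable \citep{cohen22,baispike}. This diagnostic does not say why the threshold is reached, when it is reached, or how far the loss then climbs.

\citet{tang} mapped the spikes of six AdamW-trained models across the $(\beta_1,\beta_2)$ plane and found a nearly linear phase boundary. They also found that loss slices have a quadratic core, a steep wall and an outer rollover, and that the core contracts to the update scale before a spike. Their theory treats one-dimensional losses and frozen slices. They leave open what drives this finite-scale sharpening, and how the margins and their slopes change during training. The question is puzzling because, as they show, the Hessian itself collapses when predictions become confident.

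\textbf{We show that weight decay and second-moment decay together drive the sharpening, and we compute its rate.} Our setting is full-batch training of networks that are homogeneous of degree $h>2$, with no stabilizer or bias correction. Put
\begin{equation}
\rho=\tfrac12\log(1/\beta_2),\qquad b=\beta_1/\sqrt{\beta_2}\in(0,1).
\end{equation}
In a quiet phase the decay of the second moment makes the smallest margin $M_t$ rise by $\rho$ per step, as in the loss rate of \citet{gvschedule}. Weight decay removes $h\eta\lambda M_t$ per step. The gradient step must supply both amounts. If the per-example gradients nearly cancel, it can do so only at a curvature that is larger by a factor $\kappa$, which we call the conflict number. Near a nondegenerate max-margin state and for small $\lambda$, we prove that the ratio of sharpness to threshold is
\begin{equation}\label{eq:law}
S_t\simeq\frac{(1-b)\,\kappa}{2(1+\beta_1)}\,\bigl(\rho+h\eta\lambda M_t\bigr),\qquad M_t\simeq\rho t .
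\end{equation}

Crossing the threshold need not produce a spike, because oscillations can stabilize themselves \citep{damian}. \textbf{For a loss dominated by two nearly identical inputs with opposite labels, we follow the run out of the core, up the wall and into misclassification.} All parameters are trained throughout, and no noise is added.

There are three main results. Theorem~\ref{thm:boundary} gives the exact $(\beta_1,\beta_2)$ boundary for approaching a nondegenerate max-margin state below the threshold when $\lambda=0$. Theorem~\ref{thm:sharpening} gives the evolution of the margins, slopes, core and sharpness as $\lambda\to0$, together with the time of the first crossing. Theorem~\ref{thm:spike} shows that, in the limit of a nearly identical pair, the right side of \eqref{eq:law} decides whether a macroscopic spike occurs. The existence statements concern open sets of optimizer states, not random initialization.

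\section{Margin dynamics of deep homogeneous networks}

Let $f_k(\theta)$, $k=(i,j)$, be the logit margin of sample $i$ against the incorrect class $j$, and let
\begin{equation}
L(\theta)=\frac1N\sum_{i=1}^N\log\Bigl(1+\sum_j e^{-f_{ij}(\theta)}\Bigr),\qquad \pi_k=-\frac{\partial L}{\partial f_k}.
\end{equation}
We assume that every $f_k$ is smooth on an open cone $\Omega\subset\mathbb R^d\setminus\{0\}$ and positively homogeneous of degree $h>2$. Bias-free ReLU networks of depth $h\ge3$ qualify, with $\Omega$ the complement of their kinks. Write $\Omega_+$ for the part of $\Omega$ where all margins are positive.

With $\delta=1-\beta_1$, $\gamma=1-\beta_2$, $\mu=\eta\lambda$ and $g_t=\nabla L(\theta_t)$, the algorithm is
\begin{equation}
m_t=\beta_1m_{t-1}+\delta g_t,\quad v_t=\beta_2v_{t-1}+\gamma g_t^2,\quad w_t=-\frac{\eta m_t}{\sqrt{v_t}},\quad \theta_{t+1}=(1-\mu)\theta_t+w_t .
\end{equation}
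Throughout, $\beta_1>0$ and $\beta_1^2<\beta_2<1$. A \emph{run} has $\theta_t\in\Omega$ and $v_t>0$. Since the recursion is autonomous, we let runs start at any integer time. The stability threshold of \citet{cohen22} is $S_t=1$, where
\begin{equation}
S_t=\frac{\eta\delta}{2(1+\beta_1)}\lambda_{\max}\bigl(D_t\nabla^2L(\theta_t)\bigr),\qquad D_t=\diag(v_t^{-1/2}).
\end{equation}
Following \citet{tang}, we factor out the self-decay of $v_t$. The matrix $Q_t=e^{\rho t}D_t^{-1}$ satisfies
\begin{equation}\label{eq:exact}
Q_tw_t=bQ_{t-1}w_{t-1}-\eta\delta e^{\rho t}g_t,\qquad Q_t^2=Q_{t-1}^2+\gamma\diag(e^{\rho t}g_t)^2 .
\end{equation}

\begin{definition}[Max-margin triple and conflict number]
Let $Q$ be a positive diagonal matrix and let $\xi\in\Omega$ have $\min_kf_k(\xi)=1$. Let $\mathcal A=\{k:f_k(\xi)=1\}$, and let $J$ have rows $\nabla f_k(\xi)$, $k\in\mathcal A$. We call $(Q,\xi,\alpha)$ a \emph{max-margin triple} if $Q\xi=J^\top\alpha$ with $\alpha\ge0$. It is \emph{regular} if $J$ has full row rank, $\alpha>0$, and $B=Q-\sum_k\alpha_k\nabla^2f_k(\xi)$ is positive definite on $\ker J$. Define
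\begin{equation}
A=\frac1hJQ^{-1}J^\top\diag(\alpha),\qquad \kappa=\lambda_{\max}(A),\qquad S_*=\frac{(1-b)\rho\kappa}{2(1+\beta_1)} .
\end{equation}
\end{definition}

These are the KKT conditions and the standard nondegeneracy conditions for minimizing $\|\xi\|_Q^2=\xi^\top Q\xi$ subject to $f_k\ge1$. Euler's identity $J\xi=h\one$ gives $A\one=\one$, so $\kappa\ge1$. If $\mathbb E$ averages over $k$ with weights proportional to $\alpha_k$ and $u_k=Q^{-1/2}\nabla f_k(\xi)$, then $\kappa=\lambda_{\max}(\mathbb E\,u_ku_k^\top)/\|\mathbb E\,u_k\|^2$. Thus $\kappa$ is large when the gradients of the hardest examples nearly cancel.

For large $t$ put $R_t=(\rho t)^{1/h}$, $\nu_t=\mu+1/(ht)$ and $r_t=h\rho t\,\nu_t=\rho(1+h\mu t)$. Rescale the parameters, the update and the residuals by
\begin{equation}
\xi_t=\frac{\theta_t}{R_t},\qquad z_t=\frac{w_t}{\nu_tR_t},\qquad \alpha_{k,t}=\frac{\eta\delta e^{\rho t}R_t^{h-2}}{(1-b)\nu_t}\,\pi_k(\theta_t).
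\end{equation}
Given a triple, let $\alpha_t=(\alpha_{k,t})_{k\in\mathcal A}$, $X_t=(Q_{t-1},\xi_t,z_{t-1},\alpha_t)$ and $X_*=(Q,\xi,\xi,\alpha)$. A run with $\mu=0$ \emph{settles} at the triple if $X_t\to X_*$.

\begin{lemma}[Tracking the quiet state]\label{lem:track}
Let the triple be regular, and let $\tau\ge0$ satisfy $S_*(1+h\tau)<(1+b)/(1+\beta_1)$. For every $\iota>0$ there are $\iota'>0$ and $t_*$ such that, for all $\mu\ge0$ and $t_0\ge t_*$,
\[
\|X_{t_0}-X_*\|\le\iota'\quad\Longrightarrow\quad\|X_t-X_*\|\le\iota\ \text{ for all }t\ge t_0\text{ with }\mu t\le\tau .
\]
\end{lemma}

\begin{proof}[Proof sketch]
Because $h>2$, the increments of $Q_t$ are summable, and the second-order condition holds $\xi_t$ near $\xi$. The log-residuals $x_t=\log(\alpha_t/\alpha)$ then follow a Ricker map with momentum,
\begin{equation}\label{eq:ricker}
x_{t+1}-x_t=b(x_t-x_{t-1})+(1-b)\,r_t\,A(\one-e^{x_t})+o(1).
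\end{equation}
Its equilibrium is stable while $(1-b)r_t\kappa<2(1+b)$. The full proof is in Appendix~\ref{app:track}.
\end{proof}

\section{Stability phase boundary and progressive sharpening}

\begin{theorem}[Phase boundary without weight decay]\label{thm:boundary}
Let $\mu=0$ and let $\eta>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Let a regular triple have $S_*<1$, and fix a neighborhood of it. From a nonempty open set of initial states, the run has $S_t<1$ at every step and settles at a regular triple in that neighborhood.
\item[(b)] Take any run for which $\|\theta_t\|\to\infty$ and $\theta_t/\|\theta_t\|$ converges in $\Omega_+$. Either $S_t$ is unbounded, or $(Q_t,\xi_t)\to(Q,\xi)$ for a max-margin triple $(Q,\xi,\alpha)$ with $\limsup_tS_t\ge S_*$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) follows from Lemma~\ref{lem:track}. In (b), bounded curvature in the radial direction already forces $Q_t$ to converge. The residuals may keep oscillating, but their time averages must be KKT multipliers, and $\lambda_{\max}$ is convex. See Appendix~\ref{app:boundary}.
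\end{proof}

The multipliers of a regular triple are unique, so its phase boundary is exactly $S_*=1$, that is,
\begin{equation}\label{eq:boundary}
\kappa\Bigl(1-\frac{\beta_1}{\sqrt{\beta_2}}\Bigr)\log\frac1{\beta_2}=4(1+\beta_1).
\end{equation}
For small memory gaps, $S_*\simeq\kappa\gamma(2\delta-\gamma)/16$. \textbf{When $\kappa\delta^2\gg1$, the region $S_*>1$ is a wedge between $\gamma\simeq8/(\kappa\delta)$ and the line $\gamma\simeq2\delta$.} The wedge lies on the larger-$\beta_2$ side of this line. This agrees in slope and orientation with the fit $\gamma\simeq2.21\,\delta^{0.92}$ of \citet{tang}, although their models lie outside our assumptions.

The boundary can be exact for a whole model. Take $f_1=\theta_1^h-c\theta_2^h$ and $f_2=\theta_2^h-c\theta_1^h$ on the positive quadrant, with $0<c<1$. Each gradient has a negative entry, so both multipliers are positive in any triple. Hence $\xi_1=\xi_2=(1-c)^{-1/h}$ and the triple is regular. For $Q=\diag(q_1,q_2)$,
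\[
\kappa=\det A=\frac{(q_1+cq_2)(q_2+cq_1)}{(1-c)^2q_1q_2}\ge\Bigl(\frac{1+c}{1-c}\Bigr)^2,
\]
with equality at $q_1=q_2$. Insert this minimum in \eqref{eq:boundary}. On one side an open set of runs never reaches the threshold. On the other side every run as in (b) exceeds it infinitely often.

We now add weight decay. Let $\sigma_t$ be the largest standard deviation of the slopes $\nabla f_k(\theta_t)\cdot\hat d$, under weights proportional to $e^{-f_k(\theta_t)}$, over directions with $\hat d^\top D_t^{-1}\hat d=1$. Thus $1/\sigma_t$ is the core scale of \citet{tang}, taken in the narrowest direction. The update size in the same units is $\Delta_t=(w_t^\top D_t^{-1}w_t)^{1/2}$.

\begin{theorem}[Progressive sharpening at finite scales]\label{thm:sharpening}
Fix $\eta,\beta_1,\beta_2$ and an initial state whose run with $\mu=0$ settles at a regular triple with $S_*<1$. Run AdamW from the same state, and let $\tau$ be as in Lemma~\ref{lem:track}. Uniformly as $\mu\to0$ and $t\to\infty$ with $\mu t\le\tau$,
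\begin{align}
f_k(\theta_t)&=\rho t+\Bigl(2-\frac2h\Bigr)\log(\rho t)+\log\frac{h\eta\delta}{(1-b)N\alpha_kr_t}+o(1)\qquad(k\in\mathcal A),\label{eq:margins}\\
\nabla f_k(\theta_t)&=(\rho t)^{1-1/h}\bigl(\nabla f_k(\xi)+o(1)\bigr),\label{eq:slopes}\\
S_t&=S_*(1+h\mu t)+o(1).\label{eq:linear}
\end{align}
If $\kappa>1$, then also
\begin{equation}\label{eq:core}
1/\sigma_t\asymp\beta_2^{t/4}\,t^{1/h-1},\qquad \sigma_t\Delta_t=\rho\sqrt\kappa\,(1+h\mu t)+o(1).
\end{equation}
Finally, fix a time from which the run with $\mu=0$ stays below the threshold, and let $T$ be the first later time at which the AdamW run has $S_t\ge1$. As $\lambda\to0$,
\begin{equation}\label{eq:time}
T=\frac{1+o(1)}{h\eta\lambda}\Bigl(\frac1{S_*}-1\Bigr),\qquad \log\frac1{L(\theta_T)}=(1+o(1))\,\rho T .
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
For small $\mu$ the AdamW run follows the undecayed run into the range of Lemma~\ref{lem:track}. Since $b>\beta_1$, the lemma remains valid slightly past $S_t=1$, which locates the crossing. See Appendix~\ref{app:sharpening}.
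\end{proof}

Equation~\eqref{eq:core} separates two effects. The core contracts exponentially even when $\lambda=0$, but the update then contracts at the same rate. \textbf{Their ratio grows only through weight decay, and it grows linearly in time.} For small memory gaps and $S_*\ll1$, equation~\eqref{eq:time} reads $T\simeq16/[h\eta\lambda\kappa\,\gamma(2\delta-\gamma)]$. At fixed $\kappa$, the quiet phase lengthens both as $\beta_2\to1$ and near the line $\gamma=2\delta$.

The next statement needs neither regularity nor small weight decay. It shows that a confident AdamW run cannot stay below the threshold forever, and cannot hover near it forever either.

\begin{proposition}[No permanent quiet phase]\label{prop:never}
Let $\mathcal K\subset\Omega_+$ be a compact set of unit vectors and let $S_{\max}>0$. There is $L_0>0$ such that, for every $\mu\in(0,1)$, no run satisfies $\theta_t/\|\theta_t\|\in\mathcal K$, $L(\theta_t)\le L_0$ and $S_t\le S_{\max}$ for all large $t$.
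\end{proposition}

\section{Escape from the core and macroscopic spikes}\label{sec:spike}

We turn to a limit of strong conflict. Consider binary classification in which two samples have margins
\begin{equation}
f_\pm=\eps\psi\pm\phi ,
\end{equation}
where $\phi$, $\psi$ and the other $N-2$ margins are smooth, $h$-homogeneous and independent of $\eps$. For a linear network, or a ReLU network away from its kinks, this is exactly the form produced by inputs $x^0\pm\eps x^1$ with labels $\pm1$. Then $\phi$ is the output at $x^0$ and $\psi$ is its derivative along $x^1$.

Fix any $\xi\in\Omega$ with $\phi(\xi)=0$, $\nabla\phi(\xi)\ne0$, $\psi(\xi)=1$ and all other margins positive. Fix any positive diagonal $Q$, let $\Pi$ be the $Q$-orthogonal projection onto $\ker\nabla\phi$, and set
\begin{equation}
\bar\kappa=\frac{\|Q^{-1}\nabla\phi\|_Q^2}{\|\Pi Q^{-1}\nabla\psi\|_Q^2}\quad\text{at }\xi .
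\end{equation}
The denominator is positive because $\xi\in\ker\nabla\phi$ and $\nabla\psi\cdot\xi=h$. The role of $\kappa$ is now played by $\bar\kappa/\eps^2$. Fix $\eta$, $\beta_1$, $\bar\rho>0$, $\omega\ge0$ and an initial margin $M_0$, and take
\begin{equation}
\rho=\eps^2\bar\rho,\qquad \mu=\eps^2\bar\mu,\qquad \bar\mu=\frac{\omega}{hM_0},\qquad
\bar S=\frac{(1-\beta_1)\bar\kappa(\bar\rho+\omega)}{2(1+\beta_1)} .
\end{equation}
Thus $\bar S$ is the limit of the right side of \eqref{eq:law} at margin $M_0$. We use the variables
\begin{equation}
\vartheta_t=\eps^{1/h}\theta_t,\qquad y_t=\frac{\phi(\vartheta_t)}{\eps},\qquad p_t=\eps^{1/h-1}w_t,\qquad \bar Q_t=\frac{N\eps^{2-2/h}}{\eta\delta}Q_t ,
\end{equation}
in which the two hard margins are $\psi(\vartheta_t)\pm y_t$. Let $\mathcal U$ be the set of initial states with
\[
\|\vartheta_0-M_0^{1/h}\xi\|<a,\qquad |y_0|<a,\qquad \|p_{-1}\|<a,\qquad\|\bar Q_{-1}-qQ\|<a,
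\]
equipped with Lebesgue measure in $(\vartheta_0,p_{-1},\bar Q_{-1})$. We choose $q>0$ so that, as $\eps\to0$, the initial sharpness ratio at the center of $\mathcal U$ tends to a prescribed $S_{\rm in}\in(0,1)$.

\begin{definition}[Spiking and quiet runs]
The runs \emph{spike by time $s_1$} if there are $a,c,n>0$ such that the following holds for all small $\eps$, outside a fraction $e^{-c/\eps^2}$ of $\mathcal U$. All margins stay above $M_0/2$ up to some step $t\le s_1/\eps^2$, and some margin falls below $-M_0/2$ within the next $n$ steps. The runs are \emph{quiet until $s_1$} if there is $a>0$ such that, for all small $\eps$, every run from $\mathcal U$ has $S_t<1$ and all margins above $M_0/2$ for $t\le s_1/\eps^2$.
\end{definition}

In a spike, the loss therefore rises from below $e^{-M_0/2}$ to above $M_0/(2N)$ in a number of steps that does not depend on $\eps$.

\begin{theorem}[Macroscopic spikes]\label{thm:spike}
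In the setting of this section:
\begin{enumerate}
\item[(a)] If $\bar S>1$, there is $s_1$ such that, for all large $M_0$, the runs spike by time $s_1$.
\item[(b)] If $\bar S<1$, then for every $s_1$ and all $M_0$ large in terms of $s_1$, the runs are quiet until $s_1$.
\item[(c)] Let $S_{\rm in}=\bar S<1$, let $Q\xi\in\operatorname{span}\{\nabla\psi(\xi),\nabla\phi(\xi)\}$, and fix a large $M_0$. If $\omega=0$, the runs are quiet until every finite $s_1$. If $\omega>0$, they spike by some finite $s_1$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) make $\bar S=1$ a sharp boundary for the loss itself. Part (c) covers the whole sequence of events: the run starts in a stable state, weight decay sharpens the landscape while the margin improves, and a spike follows. Its extra hypothesis says that $\xi$ is stationary for the max-margin problem of the pair. One example is $\phi=\theta_1\theta_2\theta_3$, $\psi=\theta_1\theta_2\theta_4$, $\xi=(1,1,0,1)$ and $Q=I$.

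\begin{proof}[Proof sketch]
Over a bounded number of steps, $y_t$ performs heavy-ball iteration on a core--wall slice. The secant curvature of this slice exceeds its curvature at the minimum, out to well beyond the point of misclassification. An oscillation that leaves the core near or above the threshold therefore keeps growing. Self-stabilization acts only over order $\eps^{-2}$ steps and comes too late. Finally, AdamW contracts phase volume at a constant rate, whereas the states that never leave the core lie in a slab that thins exponentially. Such states are therefore rare. See Appendix~\ref{app:spike}.
\end{proof}

\section{Conclusion and outlook}

Near a regular max-margin state of a deep homogeneous network, one quantity controls the stability of Adam. It is the margin gain per step that the gradient must supply, multiplied by the conflict number. Second-moment decay contributes a constant to this gain, which gives the boundary \eqref{eq:boundary}. Small weight decay contributes a term proportional to the margin, which gives linear sharpening and the crossing time \eqref{eq:time}. For a nearly identical pair with opposite labels, the resulting instability provably ends in misclassification.

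Our results leave three questions open.
\begin{enumerate}
\item With many conflicting examples, when does the map \eqref{eq:ricker} pass from bounded oscillation to escape? We prove macroscopic spikes only for one dominant pair.
\item Do the same laws hold when the limiting direction lies on a ReLU kink, or for nonhomogeneous architectures?
\item What sets the period of repeated spikes? This requires the recovery after a spike, and also the stabilizer, which ends the growth of the effective step once $\sqrt{v_t}$ falls to its level.
\end{enumerate}

\section{Related work}

\paragraph{Edge of Stability.}
Progressive sharpening was documented by \citet{cohen21} and, for adaptive methods, by \citet{cohen22}. \citet{damian} assume sharpening and derive self-stabilization. \citet{fong} prove that Adam is pushed toward its threshold on low-dimensional quadratics, and treat general objectives without momentum. For gradient descent on regularized logistic regression, \citet{wu} find a critical step size of order $1/(\lambda\log(1/\lambda))$. Their logarithm is a static counterpart of the factor $M_t$ in \eqref{eq:law}.

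\paragraph{Loss spikes and core--wall landscapes.}
\citet{baispike} attribute spikes to a lagging second moment. \citet{baipoly} and \citet{tang} derive a phase boundary on $|x|^n$. Our rescaling adapts theirs, and $b$ is the limit as $n\to\infty$ of the coefficient in Theorem~3 of \citet{tang}. The core--wall description is also due to \citet{tang}. \citet{rosenfeld} observed that groups of examples with opposing gradients accompany sharpening and spikes, and $\kappa$ quantifies this idea.

\paragraph{Implicit bias.}
\citet{lyu} connect gradient descent on homogeneous networks to max-margin KKT points, and \citet{gvbias} obtain an $\ell_\infty$ bias for Adam with decaying steps. Closest to our setting, \citet{gvschedule} treat schedules that include constant steps at depth above two. They show that the preconditioner has a trajectory-dependent limit, that the bias is a weighted $\ell_2$ margin, and that the leading loss rate depends only on $\beta_2$. These three findings are theirs, and Appendix~\ref{app:boundary} only rederives the version we need. Our contributions are the sharpness level and its boundary, the effect of weight decay, and the spike.

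\paragraph{Dynamical tools.}
Time averaging in Ricker-type systems is classical \citep{hofbauer}, and \citet{hofmann} obtains a Ricker map from a different, large-depth limit. We use frozen Lyapunov norms in the manner of \citet{desoer} and the projection along a fast flow from \citet{katzenberger}. Delayed loss of stability \citep{neishtadt} is the reason that Theorem~\ref{thm:spike} bounds the spike time without equating it to the crossing time.

\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. We use the following fact twice. Let $\mathsf M(s)$ be a continuous family of matrices on a compact interval, each with spectral radius below one. Then the \emph{adapted norms} $\|u\|_s^2=\sum_{j\ge0}\|\mathsf M(s)^ju\|^2$ depend continuously on $s$, and $\mathsf M(s)$ contracts $\|\cdot\|_s$ by a uniform factor below one.

\subsection{One-step estimates}

Suppose that $\theta/\|\theta\|$ lies in a compact subset of $\Omega_+$ and $\|\theta\|$ is large. Then $L\asymp\sum_k\pi_k\asymp e^{-\min_kf_k}$ and $\pi_k=N^{-1}e^{-f_k}(1+O(L))$. The second derivatives of $L$ with respect to the margins form the matrix $\diag(\pi)+O(L^2)$. Since $L\|\theta\|^h$ is bounded,
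\begin{equation}\label{eq:hess}
\nabla L=-\sum_k\pi_k\nabla f_k,\qquad \nabla^2L=\sum_k\pi_k\nabla f_k\nabla f_k^\top+O\bigl(L\|\theta\|^{h-2}\bigr).
\end{equation}

Now let $t$ be large with $\mu t\le\tau$, so that $\nu_t\asymp1/t$, and let $\xi_t$ lie in a compact subset of $\Omega_+$. By definition,
\begin{equation}\label{eq:logalpha}
\log\alpha_{k,t}=\rho t\bigl(1-f_k(\xi_t)\bigr)+\ell_t+O(e^{-ct}),\qquad \ell_t=\log\frac{h\eta\delta R_t^{2h-2}}{(1-b)Nr_t},
\end{equation}
where $\ell_t=O(\log t)$ and $\ell_{t+1}-\ell_t=O(1/t)$. Put $G_t=\sum_k\alpha_{k,t}\nabla f_k(\xi_t)$, so that $-\eta\delta e^{\rho t}g_t=(1-b)\nu_tR_tG_t$.

Suppose also that $Q_{t-1}^{\pm1}$, $z_{t-1}$ and all $\alpha_{k,t}$ are bounded. We have $\nu_{t-1}R_{t-1}/(\nu_tR_t)=1+O(1/t)$ and $R_t/R_{t+1}=1-1/(ht)+O(t^{-2})$. Equation~\eqref{eq:exact} and the parameter update then give
\begin{gather}
Q_t-Q_{t-1}=O(t^{2/h-2}),\qquad z_t=bz_{t-1}+(1-b)Q_t^{-1}G_t+O(1/t),\label{eq:Qz}\\
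\xi_{t+1}=\xi_t+\nu_t(z_t-\xi_t)+O(t^{-2}).\label{eq:xi}
\end{gather}
The corrected point $\hat\xi_t=\xi_t+\frac b{1-b}\nu_tz_{t-1}$ therefore obeys
\begin{equation}\label{eq:hat}
\hat\xi_{t+1}=\hat\xi_t+\nu_t(Q_t^{-1}G_t-\xi_t)+O(t^{-2}).
\end{equation}
Finally, \eqref{eq:hess} and $\nu_tR_t^h=r_t/h$ give
\begin{equation}\label{eq:S}
S_t=\frac{(1-b)r_t}{2(1+\beta_1)h}\,\lambda_{\max}\Bigl(Q_t^{-1}\sum_k\alpha_{k,t}\nabla f_k(\xi_t)\nabla f_k(\xi_t)^\top\Bigr)+O(1/t).
\end{equation}
The matrices $Q^{-1}J^\top\diag(\alpha)J$ and $hA$ have the same nonzero eigenvalues. At a triple, the main term of \eqref{eq:S} thus equals $S_*(1+h\mu t)$.

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

\begin{proof}
Take any sequence of runs with $t_0\to\infty$ and $X_{t_0}\to X_*$, allowing $\mu$ to vary. It suffices to show that $X_t=X_*+o(1)$, where $o(1)$ refers to this sequence and is uniform in $t$. Fix a small ball $\mathcal N$ around $X_*$ and consider the steps that start in $\mathcal N$, before the first exit.

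By \eqref{eq:logalpha}, $\alpha_{k,t}=O(e^{-ct})$ for $k\notin\mathcal A$, and $f_k(\xi_t)=1+o(1)$ for $k\in\mathcal A$. So the one-step estimates apply. Since $2/h-2<-1$, summing \eqref{eq:Qz} gives $Q_t=Q+o(1)$.

\emph{The direction.} Write $e=\xi_t-\xi$, and let $J_t$ be the Jacobian of the active margins at $\xi_t$. These margins agree at $\xi_t$ and $\xi$ up to $o(1)$, so both $Je$ and $J_te$ are $O(\|e\|^2)+o(1)$. From $Q\xi=J^\top\alpha$,
\[
G_t-Q\xi_t=J_t^\top(\alpha_t-\alpha)-Be+O(\|e\|^2)+o(1).
\]
Regularity gives $e^\top Be\ge c\|e\|^2-C\|Je\|^2$. For small $\mathcal N$ it follows that $e^\top(G_t-Q\xi_t)\le-c\|e\|^2+o(1)$. By \eqref{eq:hat}, $E_t=\|\hat\xi_t-\xi\|_Q^2$ satisfies
\begin{equation}\label{eq:slow}
E_{t+1}\le(1-c\nu_t)E_t+o(1)\,\nu_t .
\end{equation}
Hence $\xi_t=\xi+o(1)$.

\emph{The residuals.} For $k\in\mathcal A$, Taylor's formula and Euler's identity give
\[
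f_k(\theta_{t+1})-f_k(\theta_t)=\rho t\,\nabla f_k(\xi_t)\cdot(\nu_tz_t-\mu\xi_t)+O(1/t)=\frac{r_t}h(Jz_t)_k-h\mu\rho t+o(1).
\]
With $x_t=\log(\alpha_t/\alpha)$, equations \eqref{eq:logalpha} and \eqref{eq:Qz} become
\[
z_t=bz_{t-1}+(1-b)Q^{-1}J^\top\diag(\alpha)e^{x_t}+o(1),\qquad x_{t+1}=x_t+r_t(\one-Jz_t/h)+o(1).
\]
Without the errors, this map fixes $(x,z)=(0,\xi)$ for every $r$. Its linearization $\mathsf M(r)$ acts as $b$ on $\{0\}\times\ker J$. On the quotient, with $u=r(\one-Jz/h)$, it is $u'=bu-(1-b)rAx$, $x'=x+u'$.

The matrix $A$ is similar to a positive definite matrix, so its eigenvalues $\varkappa$ lie in $(0,\kappa]$. The remaining eigenvalues of $\mathsf M(r)$ are the roots of
\[
\zeta^2-\bigl(1+b-(1-b)r\varkappa\bigr)\zeta+b=0 .
\]
They lie inside the unit circle exactly when $0<(1-b)r\varkappa<2(1+b)$. By hypothesis this holds for all $r\in[\rho,\rho(1+h\tau)]$.

Let $Y_t=(x_t,z_{t-1}-\xi)$ and use the adapted norms. We have $r_{t+1}-r_t=h\rho\mu=o(1)$. For small $\mathcal N$ the quadratic remainder is absorbed, and
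\begin{equation}\label{eq:fast}
\|Y_{t+1}\|_{r_{t+1}}\le(1-c)\|Y_t\|_{r_t}+o(1).
\end{equation}
Thus $X_t=X_*+o(1)$ up to and including the first exit time. Far along the sequence there is therefore no exit.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:boundary} and Proposition~\ref{prop:never}}\label{app:boundary}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(a)]
Since $J$ has full row rank, for large $t_0$ we can choose $\xi_{t_0}=\xi+o(1)$ with $f_k(\xi_{t_0})=1+(\ell_{t_0}-\log\alpha_k)/(\rho t_0)$ for $k\in\mathcal A$. Choose the moments so that $Q_{t_0-1}=Q$ and $z_{t_0-1}=\xi$. Then $X_{t_0}=X_*+o(1)$ by \eqref{eq:logalpha}, so the open condition $\|X_{t_0}-X_*\|<\iota'$ is satisfiable. Lemma~\ref{lem:track} with $\tau=0$ keeps these runs within $\iota$ of $X_*$ forever. For small $\iota$, \eqref{eq:S} gives $S_t<1$.

By \eqref{eq:Qz}, $Q_t$ converges to some $Q'$ near $Q$. Regularity makes the Jacobian of the active KKT equations invertible. The implicit function theorem then gives a regular triple $(Q',\xi',\alpha')$ within $O(\iota)$ of the original one. The radius of $\mathcal N$ can be chosen uniformly for nearby triples. For small $\iota$, inequalities \eqref{eq:slow} and \eqref{eq:fast} therefore hold around the new triple, with $o(1)$ now referring to $t\to\infty$. Since $\sum_t\nu_t=\infty$, the first gives $\xi_t\to\xi'$. The second then shows that the run settles.
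\end{proof}

The other two statements rest on one inequality. Write $n_t=\|\theta_t\|$. Suppose that $n_t$ is large, that $\theta_t/n_t$ lies in a compact subset of $\Omega_+$, and that $S_t\le S_{\max}$. By \eqref{eq:hess} and Euler's identity, $\theta_t^\top\nabla^2L\,\theta_t\ge cL(\theta_t)n_t^{2h}$. By the definition of $S_t$, $e^{\rho t}\theta_t^\top\nabla^2L\,\theta_t\le C\theta_t^\top Q_t\theta_t$. Combining these with $\|g_t\|\le CL(\theta_t)n_t^{h-1}$ and \eqref{eq:exact} gives
\begin{equation}\label{eq:radial}
e^{\rho t}L(\theta_t)\le C\|Q_t\|n_t^{2-2h},\quad e^{\rho t}\|g_t\|\le C\|Q_t\|n_t^{1-h},\quad (1-Cn_t^{2-2h})\|Q_t\|^2\le\|Q_{t-1}\|^2 .
\end{equation}
The constants do not depend on $\mu$.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}(b)]
Assume that $S_t$ is bounded. The last inequality in \eqref{eq:radial} gives $\|Q_t\|=e^{o(t)}$, and the first then gives $\min_kf_k(\theta_t)\ge\rho t-o(t)$. Hence $n_t^{2-2h}=O(t^{2/h-2})$ is summable, and the nondecreasing sequence $Q_t$ has a finite limit $Q$.

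Next, \eqref{eq:exact} and \eqref{eq:radial} give $w_t=O(t^{1/h-1})$, so $n_t\asymp t^{1/h}$. Thus $z_t$ and all $\alpha_{k,t}$ are bounded, and the one-step estimates apply.

Let $\xi$ be the multiple of the limiting direction with $\min_kf_k(\xi)=1$. We have shown that $\liminf\|\xi_t\|\ge\|\xi\|$. Fix $\iota>0$ and suppose that $\|\xi_t\|\ge(1+\iota)\|\xi\|$ at a large time $t$. The increments of $\xi_t$ are $O(1/t)$, so $\min_kf_k(\xi_j)\ge1+c$ for $t-\sqrt t\le j\le t$. Then $G_j=o(1)$ on this range by \eqref{eq:logalpha}, and $z_t=o(1)$ by \eqref{eq:Qz}. Equation~\eqref{eq:xi} gives $\|\xi_{t+1}\|\le(1-\nu_t/2)\|\xi_t\|$. Since $\sum_t\nu_t=\infty$ and the increments vanish, $\xi_t\to\xi$. In particular, $\alpha_{k,t}\to0$ for $k\notin\mathcal A$.

Sum \eqref{eq:hat} over $[t,2t)$, where the weights $\nu_j$ add up to $(\log2)/h+o(1)$. The weighted average $\bar\alpha_t$ of the $\alpha_j$ then satisfies $J^\top\bar\alpha_t\to Q\xi$. Any limit point $\alpha$ of $\bar\alpha_t$ completes a max-margin triple. Average \eqref{eq:S} with the same weights. Convexity of $\lambda_{\max}$ on the symmetric matrices $Q^{-1/2}J^\top\diag(\alpha_j)JQ^{-1/2}$ gives $\limsup S_t\ge S_*$.
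\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:never}]
Choose $L_0$ so small that $L\le L_0$ makes $n_t$ large enough for \eqref{eq:radial} to hold with $1-Cn_t^{2-2h}\ge e^{-\rho}$. A run as in the statement then has $\|Q_t\|=O(e^{\rho t/2})$. Hence $L(\theta_t)\to0$ and $n_t\to\infty$. However, \eqref{eq:exact} gives $|w_t|\le b|w_{t-1}|+\eta\delta/\sqrt\gamma$ in each coordinate. So $w_t$ is bounded, and $0<\mu<1$ makes $\theta_t$ bounded, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharpening}}\label{app:sharpening}

\begin{proof}
Given $\iota>0$, take $\iota'$ and $t_*$ from Lemma~\ref{lem:track}. Choose $t_0\ge t_*$ at which the run with $\mu=0$ is within $\iota'/2$ of $X_*$. The state $X_{t_0}$ is continuous in $\mu$, so the lemma applies for all small $\mu$. Hence $X_t=X_*+o(1)$ in the stated limit. Equations \eqref{eq:margins}, \eqref{eq:slopes} and \eqref{eq:linear} follow from \eqref{eq:logalpha}, homogeneity and \eqref{eq:S}, respectively.

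Write $|\alpha|=\sum_k\alpha_k$, so that $\xi^\top Q\xi=h|\alpha|$. Then
\[
\Delta_t^2=e^{-\rho t}\nu_t^2R_t^2\bigl(h|\alpha|+o(1)\bigr).
\]
The matrix $\mathbb E\,u_ku_k^\top$ has the nonzero spectrum of $hA/|\alpha|$. The mean $\mathbb E\,u_k=Q^{1/2}\xi/|\alpha|$ is an eigenvector, and its eigenvalue $h/|\alpha|$ equals its squared norm. Passing to the covariance replaces this one eigenvalue by zero. For $\kappa>1$ the top eigenvalue is unaffected, so
\[
\sigma_t^2=e^{\rho t}R_t^{2h-2}\bigl(h\kappa/|\alpha|+o(1)\bigr).
\]
Since $h\nu_tR_t^h=r_t$, these two formulas give \eqref{eq:core}.

Because $b>\beta_1$, we may take $\tau>(1/S_*-1)/h$. On any fixed finite range of the times under consideration, $S_t<1$ for small $\mu$ by continuity. Beyond a sufficiently long range, \eqref{eq:linear} holds with arbitrarily small error. Thus $\mu T\to(1/S_*-1)/h$. The formula for the loss follows from $\min_kf_k(\xi_T)\to1$.
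\end{proof}

\subsection{Proof of Theorem~\ref{thm:spike}}\label{app:spike}

With $M=\psi(\vartheta)$, the hard pair contributes $U(M,y)/N$ to the loss, where
\[
U=\log(1+e^{-M-y})+\log(1+e^{-M+y}),\quad U_y=\frac{\sinh y}{\cosh M+\cosh y},\quad U_M(M,0)=\frac{-2}{1+e^M}.
\]
The secant curvature of this slice, relative to its curvature at zero, is
\[
W(M,y)=\frac{U_y(M,y)}{y\,U_{yy}(M,0)}=\frac{\sinh y}{y}\cdot\frac{\cosh M+1}{\cosh M+\cosh y}.
\]
For $y>0$, the inequality $W>1$ means $(\cosh M+1)(\sinh y-y)>y(\cosh y-1)$. Comparing Taylor coefficients gives $y(\cosh y-1)\le(3+y^2)(\sinh y-y)$. Since $\cosh M>2+4M^2$ for $M\ge9$,
\begin{equation}\label{eq:wall}
W(M,y)>1\qquad\text{for }M\ge9,\ 0<|y|\le2M .
\end{equation}

Let $Q_*=qQ$. The slow motion, in time $s=\eps^2t$, will be the solution $\bar\vartheta(s)$ on $\{\phi=0\}$ of
\begin{equation}\label{eq:ode}
\dot\vartheta=\mathcal V(s,\vartheta):=-\bar\mu\vartheta+\frac{2e^{\bar\rho s}}{(1-\beta_1)(1+e^M)}\Pi Q_*^{-1}\nabla\psi,\qquad\vartheta(0)=M_0^{1/h}\xi ,
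\end{equation}
where $\Pi$ is now taken at the current point. Along this solution define
\begin{equation}\label{eq:Lambda}
\Lambda(s)=\frac{e^{\bar\rho s}\,\nabla\phi^\top Q_*^{-1}\nabla\phi}{1+\cosh M},\qquad \Lambda_c=2(1+\beta_1).
\end{equation}
The choice of $q$ means that $\Lambda(0)=S_{\rm in}\Lambda_c$.

\begin{lemma}[Slow passage through the threshold]\label{lem:passage}
Suppose that on $[0,s_1]$ the solution of \eqref{eq:ode} stays in $\Omega$, with $\nabla\phi\ne0$, $M\ge3M_0/4\ge10$, and all other margins positive.
\begin{enumerate}
\item[(i)] If $\Lambda<\Lambda_c$ on $[0,s_1]$, the runs are quiet until $s_1$.
\item[(ii)] Suppose that $\dot\Lambda>0$ on $[0,s_1]$, and that some $s_2<s_1$ has $\Lambda(s_2)>\Lambda_c$ and
\begin{equation}\label{eq:budget}
(s_1-s_2)\log\bigl(1+\Lambda(s_2)-\Lambda_c\bigr)>s_2\,d\log(1/\beta_1).
\end{equation}
Then the runs spike by time $s_1$.
\end{enumerate}
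\end{lemma}

\begin{proof}
We choose an exit level $y_*$, a time buffer $\iota$, the radius $a\le y_*$, and finally $\eps$, each small in terms of the earlier choices. Unless marked otherwise, $c$ and $C$ are independent of all four. Here $o(1)$ refers to $\eps\to0$.

\emph{Step 1: the rescaled map.} Near the curve $\bar\vartheta$, the other samples have margins at least $c/\eps$. Their contributions and the derivatives of these contributions are $O(e^{-c/\eps})$. For bounded $(y,p)$, equation~\eqref{eq:exact} becomes
\begin{equation}\label{eq:scaled}
\begin{gathered}
\bar Q_tp_t=b\bar Q_{t-1}p_{t-1}-e^{\bar\rho s}(U_y\nabla\phi+\eps U_M\nabla\psi)+O(e^{-c/\eps}),\\
\vartheta_{t+1}=(1-\eps^2\bar\mu)\vartheta_t+\eps p_t,\qquad \bar Q_t-\bar Q_{t-1}=O(\eps^{4-2/h}).
\end{gathered}
\end{equation}
Since $h>2$, we have $\bar Q_t=\bar Q_{-1}+o(\eps)$ over $O(\eps^{-2})$ steps.

Treat $y$ as an additional coordinate, updated by $y'=y+[\phi(\vartheta')-\phi(\vartheta)]/\eps$. On compact sets, the resulting map of $(y,p,\vartheta,\bar Q)$ is $O(\eps)$-close in $C^1$ to the frozen map
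\begin{equation}\label{eq:frozen}
p'=\beta_1p-e^{\bar\rho s}U_y\bar Q^{-1}\nabla\phi,\qquad y'=y+\nabla\phi\cdot p',\qquad\vartheta'=\vartheta,\qquad\bar Q'=\bar Q .
\end{equation}
Every point with $y=0$ and $p=0$ is fixed by \eqref{eq:frozen}. At $(0,0,\bar\vartheta(s),Q_*)$, its derivative is the direct sum of the identity on $(\vartheta,\bar Q)$ and a matrix $\mathsf M(s)$ on $(y,p)$. This matrix acts as $\beta_1$ on $\{0\}\times\ker\nabla\phi$. On the quotient, with $u=\nabla\phi\cdot p$, it is
\begin{equation}\label{eq:quot}
u'=\beta_1u-\Lambda y,\qquad y'=y+u',
\end{equation}
with characteristic polynomial $\zeta^2-(1+\beta_1-\Lambda)\zeta+\beta_1$. Direct differentiation of the loss also gives
\begin{equation}\label{eq:Spair}
\Lambda_cS_t=e^{\bar\rho s}U_{yy}\nabla\phi^\top\bar Q_t^{-1}\nabla\phi+O(\eps).
\end{equation}

\emph{Step 2: the slow variables.} Let $t_e$ be the first time with $|y_t|>y_*$, and consider $t\le\min(t_e,s_1/\eps^2)$. Put $e_t=|y_t|+\|p_{t-1}\|$. While $\vartheta_t$ stays near the curve, \eqref{eq:scaled} and $b<1$ give $e_t\le Cy_*$.

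Let $\Phi(\vartheta)$ be the point where the integral curve of $\bar Q_{-1}^{-1}\nabla\phi$ through $\vartheta$ meets $\{\phi=0\}$. This map is smooth near $\bar\vartheta([0,s_1])$ and satisfies $D\Phi\,\bar Q_{-1}^{-1}\nabla\phi=0$ identically. On $\{\phi=0\}$ we have $D\Phi=\Pi+O(a)$, and $D\Phi\,\vartheta=\vartheta$ by Euler's identity.

For $\hat\vartheta_t=\vartheta_t+\frac b{1-b}\eps p_{t-1}$, equation~\eqref{eq:scaled} gives
\[
\hat\vartheta_{t+1}-\hat\vartheta_t=-\eps^2\bar\mu\vartheta_t-\frac{\eps e^{\bar\rho s}}{1-b}\bar Q_{-1}^{-1}(U_y\nabla\phi+\eps U_M\nabla\psi)+o(\eps^2).
\]
Both $\hat\vartheta_t$ and $\hat\vartheta_{t+1}$ lie within $C\eps(e_t+\eps)$ of $\vartheta_t$. Expand $\Phi$ at $\vartheta_t$, where $D\Phi$ annihilates the term of order $\eps$. Since $\Phi(\hat\vartheta_t)=\vartheta_t+O(\eps)$, we obtain
\[
\Phi(\hat\vartheta_{t+1})-\Phi(\hat\vartheta_t)=\eps^2\bigl[\mathcal V(s,\Phi(\hat\vartheta_t))+O(e_t+a)+o(1)\bigr].
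\]
Gronwall's inequality yields
\begin{equation}\label{eq:gronwall}
\|\vartheta_t-\bar\vartheta(s)\|\le Ca+C\eps^2\sum_{j<t}e_j+o(1).
\end{equation}
By induction, the state stays within $Cy_*$ of $(0,0,\bar\vartheta(s),Q_*)$ on this time range. In particular, all margins stay above $M_0/2$.

\emph{Step 3: below the threshold.} On a closed initial interval where $\Lambda<\Lambda_c$, the matrix $\mathsf M(s)$ has spectral radius below one. The pair $(y,p)$ is mapped by $\mathsf M(s)$ up to an error
\[
O\bigl((e_t+a+\|\vartheta_t-\bar\vartheta(s)\|)e_t+\eps\bigr).
\]
Induction with the adapted norms and \eqref{eq:gronwall} gives $e_t\le C'(a+\eps)$, where $C'$ depends on the interval. Together with \eqref{eq:Spair}, this proves (i).

In case (ii), let $\Lambda(s_c)=\Lambda_c$ and apply this bound on $[0,s_c-\iota]$. It shows that $\eps^2t_e>s_c-\iota$.

\emph{Step 4: every exit is a spike.} Suppose that $s=\eps^2t_e\le s_1$, and put $\Delta s=s-s_c+\iota>0$. Let $\Lambda_e$ be the expression \eqref{eq:Lambda} evaluated at the actual state $(\vartheta_{t_e},\bar Q_{t_e-1})$. By \eqref{eq:gronwall}, Step~3 and $\dot\Lambda\ge c$,
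\[
\Lambda_e\ge\Lambda(s)-Cy_*\Delta s-C_\iota a-o(1),\qquad \Lambda(s)\ge\Lambda_c-C\iota+c\,\Delta s .
\]
For small $y_*$, the sharpening term $c\,\Delta s$ dominates the feedback term $Cy_*\Delta s$. Hence $\Lambda_e\ge\Lambda_c-C\iota-C_\iota a-o(1)$.

By \eqref{eq:wall}, $W$ is bounded away from one on $y_*\le|y|\le2M$, uniformly over the compact range of $M$. Choose $\iota$ and then $a$ so small that $\Lambda_eW\ge\Lambda_c+c_*$ there, for some $c_*>0$ depending on $y_*$. Under the frozen map,
\[
y_{j+1}=\bigl(1+\beta_1-\Lambda_eW(M,y_j)\bigr)y_j-\beta_1y_{j-1}.
\]
If $|y_{j-1}|\le|y_j|$ and $y_*\le|y_j|\le2M$, then $|y_{j+1}|\ge(1+c_*)|y_j|$. At the exit, $|y_{t_e-1}|\le y_*<|y_{t_e}|$. The frozen orbit with these two starting values therefore exceeds $2M$ in modulus within a number $n$ of steps independent of $\eps$.

Since $|U_y|\le1$, the states stay bounded over these steps, and the true orbit differs from the frozen one by $o(1)$. Thus the margin $\psi(\vartheta)-|y|$ falls below $-M+o(1)<-M_0/2$.

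\emph{Step 5: few runs fail to exit.} Let $t_i=\lfloor s_i/\eps^2\rfloor$ for $i=1,2$, and call a run a survivor if $t_e>t_1$. On $[s_2,s_1]$, the eigenvalues of \eqref{eq:quot} are $-\zeta$ and $-\beta_1/\zeta$, where $\zeta>1$ and $\zeta+\beta_1/\zeta=\Lambda-1-\beta_1$. So $\zeta\ge1+\Lambda(s_2)-\Lambda_c$. By \eqref{eq:budget}, we can fix $\Gamma$ with
\[
1<\Gamma<1+\Lambda(s_2)-\Lambda_c,\qquad (s_1-s_2)\log\Gamma>s_2\,d\log(1/\beta_1).
\]

The derivative of \eqref{eq:frozen} is diagonalizable on this interval, with continuously varying eigenspaces. Apart from $-\zeta$, its eigenvalues have modulus at most one. For a vector $Z$, let $Z^u$ be the norm of its component in the unstable eigenspace, and let $Z^c$ be the sum of the norms of its other eigencomponents.

Let $Z_0$ be the vector whose only nonzero block is $p=\nabla\phi(\bar\vartheta(s_2))$. Its image in the quotient is a multiple of $(y,u)=(0,1)$, which is not an eigenvector of \eqref{eq:quot} because $\beta_1>0$. So $Z_0^u>0$, and $Z_0$ lies strictly inside the cone $Z^c\le KZ^u$ for some fixed $K$.

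The difference of two survivors is propagated by the Jacobian averaged along the segment between them. By Steps~1 and~2, this matrix is within $C(y_*+\eps)$ of the derivative above. For small $y_*$ and $\eps$, it preserves the cone and multiplies $Z^u$ by at least $\Gamma$ inside it. Survivors remain at bounded distance until $t_1$. At time $t_2$ they therefore meet each line parallel to $Z_0$ in a set of diameter at most $C\Gamma^{-(t_1-t_2)}$. By Fubini's theorem, their volume in $(\vartheta,p,\bar Q)$ at time $t_2$ obeys the same bound.

One AdamW step is the composition of two injective triangular maps, the moment update and the parameter update. In the coordinates $(\vartheta,\bar Qp,\bar Q^2)$ its Jacobian determinant is $((1-\mu)b)^d=(\beta_1+o(1))^d$. The change to $(\vartheta,p,\bar Q)$ has Jacobian bounded above and below. So the initial states of survivors have volume at most
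\[
C\,(\beta_1+o(1))^{-dt_2}\,\Gamma^{-(t_1-t_2)}\le e^{-c/\eps^2}.
\]
Since $\nabla\phi(\xi)\ne0$, the volume of $\mathcal U$ is at least $c_a\eps$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spike}]
Along \eqref{eq:ode}, set
\[
P=\frac{2e^{\bar\rho s}\,\|\Pi Q_*^{-1}\nabla\psi\|_{Q_*}^2}{(1-\beta_1)(1+e^M)}.
\]
Let $\bar\kappa(\vartheta)$ be the ratio defining $\bar\kappa$, evaluated at $\vartheta$. It is homogeneous of degree zero, and
\begin{equation}\label{eq:MP}
\dot M=P-h\bar\mu M,\qquad \Lambda=\frac{(1-\beta_1)\bar\kappa(\vartheta)P}{1+e^{-M}}.
\end{equation}

\emph{Parts (a) and (b).} Fix $s_1$ and let $M_0\to\infty$. While $\vartheta/M_0^{1/h}$ stays near $\xi$, homogeneity gives $\|\dot\vartheta\|/\|\vartheta\|=O((1+P)/M_0)$ and
\[
\dot P/P=\bar\rho+\omega M/M_0-P+O\bigl((1+P)/M_0\bigr).
\]
Hence $P$ stays bounded and $\vartheta/M_0^{1/h}\to\xi$ uniformly on $[0,s_1]$. So the standing hypotheses of Lemma~\ref{lem:passage} hold. Moreover, $\Lambda/\Lambda_c$ converges in $C^1[0,s_1]$ to the solution of the logistic equation
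\[
\dot S=(\bar\rho+\omega)\,S\,(1-S/\bar S),\qquad S(0)=S_{\rm in}.
\]
If $\bar S<1$, then $S\le\max(S_{\rm in},\bar S)<1$, and Lemma~\ref{lem:passage}(i) gives (b). If $\bar S>1$, then $\dot S>0$ and $S(s_2)>1$ for some $s_2$. Choose $s_1$ so that \eqref{eq:budget} holds with $\Lambda_cS$ in place of $\Lambda$. For large $M_0$, Lemma~\ref{lem:passage}(ii) gives (a).

\emph{Part (c).} The hypothesis makes $\Pi Q^{-1}\nabla\psi(\xi)$ parallel to $\xi$. The solution therefore stays on the ray $\vartheta=M^{1/h}\xi$, where $\bar\kappa(\vartheta)=\bar\kappa$ and $P\propto e^{\bar\rho s}M^{2-2/h}/(1+e^M)$. Thus
\[
\dot P=P\bigl(\bar\rho-\chi(M)\dot M\bigr),\qquad \chi(M)=\frac1{1+e^{-M}}-\frac{2-2/h}M .
\]
The function $\chi$ increases to one, with $\chi\le1-1/M$ and $\chi'=O(M^{-2})$. Since $S_{\rm in}=\bar S$, equation~\eqref{eq:MP} gives $\dot M(0)=\bar\rho+(\bar\rho+\omega)e^{-M_0}$. For large $M_0$, we therefore have $0<\chi\dot M<\bar\rho$ at $s=0$.

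If $\omega=0$, then $\dot M=P>0$ and $P\le\bar\rho/\chi(M_0)$ for all $s$. Hence $\Lambda\le\Lambda_c\bar S/\chi(M_0)<\Lambda_c$ for large $M_0$, and Lemma~\ref{lem:passage}(i) applies for every $s_1$.

If $\omega>0$, the region $0<\chi\dot M<\bar\rho$ is invariant. At $\dot M=0$ we have $\ddot M=\bar\rho P>0$. At $\chi\dot M=\bar\rho$ we have $\dot P=0$, and for large $M_0$
\[
\frac{\mathrm d}{\mathrm ds}(\chi\dot M)=\dot M\Bigl(\frac{\bar\rho\chi'}{\chi}-\frac{\omega\chi}{M_0}\Bigr)<0 .
\]
So the solution is global, and $M$, $P$ and $\Lambda$ all have positive derivatives. If $M$ were bounded, then $P$ would grow exponentially, contradicting $P=\dot M+h\bar\mu M$. Hence $M\to\infty$, and $\Lambda\to\infty$ because $P\ge h\bar\mu M$. Choose $s_2$ with $\Lambda(s_2)>\Lambda_c$ and then $s_1$ satisfying \eqref{eq:budget}. Lemma~\ref{lem:passage}(ii) completes the proof.
\end{proof}

\end{document}
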